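# LEARNING POLYNOMIAL CLASSIFIERS OF GROWING DEGREE AT NEARLY OPTIMAL RATES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for classification with polynomial kernels are usually derived through a convex loss, and they do not compare the output with the best polynomial classifier. We make this comparison directly. For every dimension $n$ and every $\kappa>0$, an algorithm running in time polynomial in the sample size $m$ comes within $O(\sqrt{d^n m^{\kappa-1}})$ of the least misclassification error of a polynomial classifier of degree $d$. This holds for every $d$, every bounded marginal density on the cube, and arbitrary labels. The same algorithm gives fast rates under a noise condition, and these rates are optimal up to the factor $m^\kappa$. The main step is geometric. Up to volume $\delta$, the complement of a real hypersurface of degree $d$ splits into $O(d^n(d/\delta)^\kappa)$ connected cells whose complexity is independent of $d$ and $\delta$.

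*Mathematics Subject Classification*: 68T05, 62H30, 14P10.

*Key words and phrases*: Classification, Polynomial kernels, Norming sets, Agnostic learning, Learning rates.

## 1. INTRODUCTION

This paper asks whether a tractable algorithm can classify as well as the best polynomial of a given degree, when the degree grows with the sample size. Let $X=[0,1]^n$ and $Y=\{-1,1\}$. Let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$. The misclassification error of a classifier $h:X\to Y$ is
$$\mathcal R(h):=\rho\{(x,y):h(x)\ne y\}.$$
It is least for the Bayes rule $f_c=\operatorname{sgn}(f_\rho)$, where $f_\rho(x)=\mathrm E(y\mid x)$ and $\operatorname{sgn}(0)=1$. We are given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, with $m\ge4$. The fraction of a sample $\mathbf w$ misclassified by $h$ is written $\mathcal R_{\mathbf w}(h)$.

Let $\Pi_d$ be the space of polynomials of total degree at most $d$ in $n$ variables. It is the space spanned by the kernel $(1+x\cdot u)^d$. Put $Z(P):=\{x\in X:P(x)=0\}$.

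**Definition 1.1.** A Borel classifier belongs to $\mathcal S_d$ if, for some nonzero $P\in\Pi_d$, it is constant on each connected component of $X\setminus Z(P)$. We set $\mathcal R_d:=\inf_{h\in\mathcal S_d}\mathcal R(h)$.

The class $\mathcal S_d$ contains $\operatorname{sgn}(f)$ for every $f\in\Pi_d$, and hence every possible output of a polynomial kernel machine of degree $d$. It also contains all Boolean combinations of signs of polynomials whose degrees sum to at most $d$.

Regularized polynomial kernel classifiers of growing degree were analyzed by Zhou and Jetter [23], and with an $l^1$ penalty by Tong, Chen and Yang [19]; see also [22]. The analysis in [19] is univariate. It assumes a lower bound on the mass of intervals and finite distortion $\mathcal D_{\rho_X}$, which is the supremum of the density of $\rho_X$. It yields rates $m^{-\gamma}$ with $\gamma\le1/3$.

These analyses control the excess risk for a convex loss, so they require polynomials that approximate the minimizer of that risk. A polynomial with the correct signs is not enough, and in general convex losses can do much worse than the best classifier in the hypothesis space [3].

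Minimizing the training error over $\operatorname{sgn}(\Pi_d)$ removes this difficulty. Its estimation error is of order $(d^n/m)^{1/2}$, and smaller under noise conditions [5, 17]. For $n=1$ the minimization is a dynamic program. For $n\ge2$, enumerating the candidates takes $m^{O(d^n)}$ operations. If $\Pi_d$ is treated as an unstructured feature space, no efficient substitute is expected, even with a constant factor loss in the error [9].

Polynomial regression [15, 11] is efficient. For a bounded density, regression of degree $k$ has error at most $\mathcal R_d+O(d/k+\sqrt{k^n/m})$, which gives the rate $(d^n/m)^{1/(n+2)}$. Dyadic trees [18] improve the exponent slightly, but it remains of order $1/n$. Geometric algorithms such as [7] enumerate the bounding surfaces, which must therefore have bounded degree.

We obtain the rate of exhaustive search, up to an arbitrarily small power of $m$, in polynomial time. The algorithm never fits a polynomial of high degree.

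**Definition 1.2.** $\mathcal A_c$ is the family of subsets of $X$ that are Boolean combinations of at most $c$ sets $\{p\ge0\}$ with $p\in\Pi_c$. These sets are said to have complexity at most $c$.

For $A\in\mathcal A_c$ and $b\in Y$, let $h^{A,b}$ equal $b$ on $A$ and $h$ elsewhere. Let $\mathbf z'$ consist of the first $\lfloor m/2\rfloor$ observations and $\mathbf z''$ of the others. Starting from $h_0\equiv1$, define
$$h_{k+1}:=h_k^{A,b},\qquad (A,b)\in\arg\min_{A\in\mathcal A_c,\ b\in Y}\mathcal R_{\mathbf z'}(h_k^{A,b}).\tag{1.1}$$
If no choice lowers the training error, put $h_{k+1}=h_k$. The sequence is then constant from $k=m$ on. The output is
$$h_{\mathbf z}\in\arg\min\{\mathcal R_{\mathbf z''}(h):h\in\{h_0,\dots,h_m\}\}.\tag{1.2}$$

The sign patterns of $\Pi_c$ on $m$ points are the faces of an arrangement of $m$ hyperplanes in a space of fixed dimension. They can be listed, with representative polynomials, in polynomial time. So for fixed $n$ and $c$ the scheme takes $m^{O(1)}$ arithmetic operations.

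Our main result is Theorem 4.1. Its simplest case says that for every $\kappa>0$ there are $c$ and $C$, depending only on $n$ and $\kappa$, such that for every $d\ge1$ and $t\ge1$, with confidence $1-3e^{-t}$,
$$\mathcal R(h_{\mathbf z})\le\mathcal R_d+C\sqrt{\frac{d^n(\mathcal D_{\rho_X}m)^\kappa+t}{m}}.\tag{1.3}$$
The leading constant is one, and nothing is assumed about the labels. The algorithm does not know $d$, and its running time does not depend on $d$.

Greedy rules like (1.1) are well known; see, for example, [20]. The new ingredient is Theorem 2.1, which shows that about $d^n$ cells of bounded complexity describe any member of $\mathcal S_d$. The Yomdin–Gromov lemma [4] gives such a description with an unspecified power of $d$. To reach the exponent $n$, we measure distances with polynomial kernels adapted to the region still to be covered. In [19], the hypothesis error is removed by showing that the sample is a norming set for polynomials. Here it is made negligible by showing that most kernel balls can be bounded by a sphere that *fails* to be a norming set for polynomials of very low degree.

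Several other ideas are borrowed. The balancing in Lemma 2.1 goes back to Tyler [21] and Forster [13]. It was used for polynomials in [12] and for learning halfspaces in [10]. The rank argument of Lemma 2.2 is standard [1]. Together these two lemmas play the role of the polynomial partitions of Guth and Katz [14].

## 2. ERROR DECOMPOSITION

We write $|E|$ for Lebesgue measure and $\|F\|$ for the uniform norm on $X$. The letter $C$ denotes constants that may change from line to line and depend only on $n$ and, where it occurs, $\kappa$.

We use the Remez inequality of Brudnyi and Ganzburg [6]. If $F\in\Pi_r$, $r\ge1$ and $\|F\|=1$, then
$$|\{x\in X:|F(x)|\le\eta^r\}|\le4n\eta\qquad\text{for all }\eta>0.\tag{2.1}$$

**Definition 2.1.** A polynomial kernel of degree $D\ge1$ is a function $K(x,u)=\langle\phi(x),\phi(u)\rangle$, where $\phi$ is a finite vector of elements of $\Pi_D$ that vanishes nowhere on $X$. Put
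$$\bar K(x,u):=\frac{K(x,u)}{\sqrt{K(x,x)K(u,u)}},\qquad \angle(x,u):=\arccos|\bar K(x,u)|.$$
The ball $B(u,\theta)$ is $\{x\in X:\angle(x,u)\le\theta\}$, and its sphere is $\{x\in X:\angle(x,u)=\theta\}$. A set is $\theta$-separated if $\angle(x,u)>\theta$ for any two distinct points $x,u$ of it.

The function $\angle$ is the angle between the lines spanned by $\phi(x)$ and $\phi(u)$, so it is a continuous pseudometric. A product of polynomial kernels is again a polynomial kernel. Its degree is at most the sum of the degrees, and its angle is at least that of each factor. Throughout we fix
$$\beta:=\pi/60.$$

The first lemma spreads any given set over many balls.

**Lemma 2.1.** *Let $E\subset X$ have positive measure, and let $N=\dim\Pi_D$. There is a polynomial kernel of degree $D$ such that*
$$|E\cap B(u,\pi/3)|\le4|E|/N\qquad\text{for all }u\in X.$$

*Proof.* Let $\phi_0$ be the vector of all monomials of degree at most $D$. For real $N\times N$ matrices $A$ of determinant one, put
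$$\Psi(A):=\int_E\log|A\phi_0(x)|\,dx.$$
If $e$ is a leading right singular vector of $A$, then $|A\phi_0|\ge\|A\|_{\rm op}|\langle e,\phi_0\rangle|$. By (2.1) and the equivalence of norms on $\Pi_D$, the integral of $\log|\langle e,\phi_0\rangle|$ over $E$ is bounded below uniformly over unit vectors $e$. Thus $\Psi(A)\to\infty$ as $\|A\|_{\rm op}\to\infty$, and $\Psi$ has a minimizer $A$.

Let $\phi=A\phi_0$ and $v=\phi/|\phi|$. Differentiating $\Psi(e^{sH}A)$ at $s=0$ gives $\int_Ev^THv\,dx=0$ for every traceless symmetric $H$. Hence $\int_Evv^Tdx=(|E|/N)I$, and
$$\int_E\bar K(x,u)^2dx=|E|/N\qquad\text{for all }u\in X.$$
Since $\bar K(x,u)^2\ge1/4$ on $B(u,\pi/3)$, the lemma follows. ∎

**Lemma 2.2.** *For any polynomial kernel of degree $D$, a $\beta$-separated subset of $X$ has at most $C(D\log2D)^n$ points. If it lies in $Z(P)$ with $0\ne P\in\Pi_d$, it has at most $Cd(D\log2D)^{n-1}$ points.*

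*Proof.* Let $u_1,\dots,u_L$ be $\beta$-separated, and put $s=\lceil\log(2L)/|\log\cos\beta|\rceil$. The matrix $(\bar K(u_i,u_j)^s)$ has unit diagonal, and its other entries have modulus at most $1/(2L)$. It is therefore invertible, and so is $(K(u_i,u_j)^s)$.

Since $K(\cdot,u_j)^s\in\Pi_{sD}$, evaluation at the points $u_i$ maps $\Pi_{sD}$ onto $\mathbb R^L$. Hence
$$L\le(sD+1)^n\le(CD\log2L)^n.$$
Taking logarithms gives $\log2L\le C\log2D$, and the first bound follows.

If the points lie in $Z(P)$, evaluation annihilates $P\cdot\Pi_{sD-d}$, where a space of negative degree is $\{0\}$. Then
$$L\le\dim\Pi_{sD}-\dim\Pi_{sD-d}\le d(sD+1)^{n-1}.$$
This is the second bound. ∎

A sphere lies on a hypersurface of degree $2D$. We now show that, with few exceptions, one can find a sphere on which a polynomial of far lower degree nearly vanishes.

**Definition 2.2.** Let $r\ge1$ be an integer and $0<\eta<1$. A subset of $X$ is $(r,\eta)$-norming if every $F\in\Pi_r$ with $\|F\|=1$ satisfies $|F(x)|>\eta^r$ at some point $x$ of the subset. A point $u\in X$ is $(r,\eta)$-wild if the sphere of $B(u,\theta)$ is $(r,\eta)$-norming for every $\theta\in[\beta,2\beta]$.

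**Proposition 2.1.** *For any polynomial kernel of degree $D$, a $5\beta$-separated set of $(r,\eta)$-wild points has at most*
$$\frac Cr\left(D\log\frac{2D}\eta\right)^n$$
*elements.*

*Proof.* Let $u_1,\dots,u_L$ be such a set. By Lemma 2.2, $\log L\le C\log2D$. Put $f_i(x)=\bar K(x,u_i)^2$.

Let $\mathcal V$ be the space of polynomials $F(x,t)$ of degree at most $r$ in $x$ and at most $r$ in the scalar variable $t$. Its dimension is at least $r^{n+1}/n!$. Take equally spaced nodes $t_0,\dots,t_r$ in $[\cos^22\beta,\cos^2\beta]$, including the endpoints, and define a norm on $\mathcal V$ by
$$\|F\|_*:=\max_l\|F(\cdot,t_l)\|.$$
Let $a=\cos^2\beta-\cos^22\beta$. Lagrange interpolation gives, for $x\in X$ and $0\le t\le1$,
$$|F(x,t)|\le\|F\|_*\sum_{l=0}^r\frac{(r/a)^r}{l!(r-l)!}\le(2e/a)^r\|F\|_*.\tag{2.2}$$

Choose a positive integer $s\le Cr\log(2D/\eta)$ such that
$$L(2e/a)^r(\cos3\beta)^{2s}\le\eta^r(\cos2\beta)^{2s}.\tag{2.3}$$
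Consider the linear map sending $(F_1,\dots,F_L)\in\mathcal V^L$ to the function
$$g(x)=\sum_{i=1}^LF_i(x,f_i(x))\,f_i(x)^s,\qquad x\in X.$$

We claim that this map is injective. Scale a nonzero tuple so that $\max_j\|F_j\|_*=1$, and choose $i,l$ with $\|F_i(\cdot,t_l)\|=1$. Since $u_i$ is wild, there is $x\in X$ with
$$f_i(x)=t_l,\qquad |F_i(x,t_l)|>\eta^r.$$
The $i$th term of $g(x)$ thus has modulus greater than $\eta^r(\cos2\beta)^{2s}$. For $j\ne i$ we have $\angle(x,u_j)>5\beta-2\beta$, so $f_j(x)\le\cos^23\beta$. By (2.2) and (2.3), the other terms cannot cancel the $i$th. Hence $g(x)\ne0$, which proves the claim.

Each $f_i$ is a polynomial of degree at most $2D$ divided by the common denominator $K(x,x)$. So $g(x)K(x,x)^{r+s}$ belongs to $\Pi_{2D(r+s)+r}$. Comparing dimensions,
$$L\,\frac{r^{n+1}}{n!}\le\big(2D(r+s)+r+1\big)^n\le C\left(Dr\log\frac{2D}\eta\right)^n.$$
Dividing by $r^{n+1}$ completes the proof. ∎

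The next statement is a weak form of the decomposition we want, with a large power of the degree. We shall apply it only to polynomials of polylogarithmic degree. It follows from two known results.

(a) *The Yomdin–Gromov lemma with polynomial bounds* [4, Theorem 1]. Let $0\ne G\in\Pi_g$, $g\ge1$, and $p\ge1$. Then $Z(G)$ is the union of the images of at most $C'g^{C'}$ maps $(0,1)^{n-1}\to Z(G)$ of class $C^p$, whose derivatives up to order $p$ are bounded by $C'$. Here $C'$ depends only on $n$ and $p$.

(b) *Decomposition of arrangements* [8]. Given $s$ polynomials of bounded degree in $n$ variables, $\mathbb R^n$ can be partitioned into $O(s^{2n})$ connected sets of bounded complexity, on each of which every polynomial is positive, zero or negative throughout. The bounds depend only on $n$ and the degree.

**Proposition 2.2.** *For every $\kappa>0$ there is $c=c(n,\kappa)$ with the following property. If $0\ne G\in\Pi_g$, $g\ge1$, and $0<\eta<1$, then at most $cg^c\eta^{-\kappa}$ pairwise disjoint connected members of $\mathcal A_c$, all disjoint from $Z(G)$, cover $X$ up to volume $\eta$.*

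*Proof.* Apply (a) with $p=\lceil2n^2/\kappa\rceil$. Divide the domain of each map into $q^{n-1}$ cubes of side $1/q$. On each cube, the Taylor polynomial of degree $p-1$ approximates the map within $\epsilon=Cq^{-p}$.

Take the closed $\epsilon$-neighbourhood of the image of each cube under its Taylor polynomial. By quantifier elimination, these neighbourhoods have complexity at most $C$. They cover $Z(G)$ and lie within distance $2\epsilon$ of it. The maps in (a) are $C$-Lipschitz, so for $\epsilon\le1$ the union of the neighbourhoods has volume at most $Cg^C\epsilon$. We can make this at most $\eta$ with $q\le C(g^C/\eta)^{1/p}$.

Apply (b) to the at most $Cg^Cq^{n-1}$ polynomials that define $X$ and the neighbourhoods. Keep the cells that lie in $X$ and outside all the neighbourhoods. Their number is at most $Cg^Cq^{2n(n-1)}\le Cg^C\eta^{-\kappa}$. ∎

We can now prove the decomposition with the right power of the degree.

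**Theorem 2.1.** *For every $\kappa>0$ there is $c=c(n,\kappa)$ with the following property. If $0\ne P\in\Pi_d$, $d\ge1$, and $0<\delta<1$, then there are pairwise disjoint connected sets $A_1,\dots,A_S\in\mathcal A_c$, all disjoint from $Z(P)$, such that*
$$S\le c\,d^n(d/\delta)^\kappa,\qquad\Big|X\setminus\bigcup_{i=1}^SA_i\Big|\le\delta.$$

*Proof.* Let $\ell=\log(d/\delta)$. After decreasing $\delta$ by a constant factor, we may assume that $\ell$ exceeds any prescribed constant. Put
$$J=\lceil2\ell\rceil,\qquad r=\lceil\ell^{2n+1}\rceil,\qquad D=dr,\qquad\eta=e^{-(n+2)\ell}.$$
Then $JD\le3\ell D$ and $\log(2JD/\eta)\le C\ell$. By Lemma 2.2 and Proposition 2.1, there is a number $L\le C(D\ell^2)^n$ such that, for every polynomial kernel of degree at most $JD$:

- a $\beta$-separated subset of $X$ has at most $L$ points;
- a $\beta$-separated subset of $Z(P)$ has at most $L/r$ points;
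- a $5\beta$-separated set of $(r,\eta)$-wild points has at most $L/r$ points.

The second assertion uses $d=D/r$.

*Step 1: covering by layers of balls.* Let $E_0=X$. For $j=1,\dots,J$, suppose that $E_{j-1}$ has been defined, and stop if it has measure zero. Let $K^{(j)}$ be the kernel of degree $D$ given by Lemma 2.1 for $E_{j-1}$. Layer $j$ uses the angle $\angle_j$ of the product kernel
$$K^{(1)}K^{(2)}\cdots K^{(j)}.$$
We have $\angle_1\le\dots\le\angle_j$. Each $\angle_j$-ball lies in the corresponding ball of $K^{(j)}$. So every $\angle_j$-ball $B$ of radius at most $20\beta=\pi/3$ satisfies
$$|E_{j-1}\cap B|\le4\,n!\,D^{-n}|E_{j-1}|.\tag{2.4}$$

Call $u\in X$ *good* if it is not $(r,\eta)$-wild and $B(u,2\beta)$ misses $Z(P)$. Let $\mathcal N_j$ be a maximal $\beta$-separated set of good points. Call $u\in\mathcal N_j$ *crowded* if $B(u,8\beta)$ contains more than $r$ points of $\mathcal N_j$.

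For each $u\in\mathcal N_j$ that is not crowded, choose $\theta\in[\beta,2\beta]$ and $F\in\Pi_r$ such that
$$\|F\|=1,\qquad |F|\le\eta^r\ \text{ on the sphere of }B(u,\theta).\tag{2.5}$$
This is possible because $u$ is not wild. These balls $B(u,\theta)$ form layer $j$, and they all miss $Z(P)$. Let $E_j$ be the part of $E_{j-1}$ that they do not cover.

A point of $E_j$ is wild, or within $2\beta$ of $Z(P)$, or within $\beta$ of a crowded point. By taking maximal separated sets, we can cover the points of the first kind by $L/r$ balls of radius $5\beta$, and those of the second kind by $L/r$ balls of radius $3\beta$.

For the third kind, take a maximal $16\beta$-separated set of crowded points. The balls of radius $8\beta$ about them are disjoint, and each contains more than $r$ points of $\mathcal N_j$. So there are at most $L/r$ of them. The concentric balls of radius $17\beta$ cover all points of the third kind.

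By (2.4), for large $\ell$,
$$|E_j|\le\frac{12\,n!\,L}{rD^n}|E_{j-1}|\le\frac{C\ell^{2n}}r|E_{j-1}|\le\frac12|E_{j-1}|.$$
The set left uncovered by all the layers therefore has volume at most $2^{-J}\le\delta/3$.

*Step 2: making the pieces disjoint.* List the chosen balls as $B_1,\dots,B_M$, in order of their layers, and let $F_1,\dots,F_M$ be the polynomials from (2.5). Then $M\le JL\le\ell^Cd^n$. Put
$$U_i:=B_i\setminus\bigcup_{l<i}B_l,\qquad\Sigma:=\bigcup_{i=1}^M\{x\in X:|F_i(x)|\le\eta^r\}.$$
Since $d^n\eta\le\delta e^{-\ell}$, inequality (2.1) gives, for large $\ell$,
$$|\Sigma|\le4nM\eta\le\delta/3.\tag{2.6}$$

Let $I_i$ be the set of indices $l\le i$ such that $B_l$ meets $B_i$. We claim that $I_i$ has at most $Jr$ elements. Suppose that $B_i$ is in layer $j$, and let $j'\le j$. Since $\angle_{j'}\le\angle_j$, the $\angle_{j'}$-diameter of $B_i$ is at most $4\beta$. So any two balls of layer $j'$ that meet $B_i$ have centres within $\angle_{j'}$-distance $8\beta$. These centres are not crowded, so there are at most $r$ of them. Summing over $j'$ proves the claim.

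It follows that
$$G_i:=\prod_{l\in I_i}(F_l^2-\eta^{2r})$$
is a nonzero polynomial of degree at most $2Jr^2\le\ell^C$. It has the following property:

($*$) *A connected set $A\subset X\setminus Z(G_i)$ that meets $U_i\setminus\Sigma$ is contained in $U_i$.*

Indeed, let $l\in I_i$. The function $F_l^2-\eta^{2r}$ is positive at one point of $A$ and has no zero in $A$, so it is positive throughout $A$. By (2.5), $A$ misses the sphere of $B_l$. Being connected, $A$ is then either inside $B_l$ or disjoint from it. Since $A$ meets $U_i$, it lies inside $B_i$ and outside every earlier ball that meets $B_i$. This proves ($*$).

*Step 3: passing to bounded complexity.* Apply Proposition 2.2 to each $G_i$, with exceptional volume $\eta$ and exponent $\kappa/(2n+4)$. Keep the resulting cells that meet $U_i\setminus\Sigma$. By ($*$) they lie in $U_i$. The sets $U_i$ are disjoint and miss $Z(P)$, so the same holds for all the cells kept.

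A point outside these cells is outside all the balls, or in $\Sigma$, or in one of the $M$ exceptional sets of Proposition 2.2. By Step 1 and (2.6), such points have total volume at most $\delta$. The number of cells is at most
$$M\cdot C\ell^C\eta^{-\kappa/(2n+4)}\le Cd^n\ell^Ce^{\kappa\ell/2}\le Cd^n(d/\delta)^\kappa.$$
The theorem is proved. ∎

**Remark 2.1.** A grid of hyperplanes shows that the exponent $n$ cannot be lowered. For $s$ hypersurfaces of bounded degree, Theorem 2.1 gives $O(s^{n+\kappa}\delta^{-\kappa})$ cells. The vertical decompositions of [8, 16] give $O(s^{2n-4+\kappa})$ cells for $n\ge4$. They leave no exceptional set, however, and we make no claim about that exact problem.

The disjointness of the cells is what allows the greedy rule to compete with an arbitrary member of $\mathcal S_d$.

**Theorem 2.2.** *Let $h^*\in\mathcal S_d$, and let $A_1,\dots,A_S\in\mathcal A_c$ be the cells given by Theorem 2.1 for its polynomial. Let $\nu$ be the fraction of the inputs of $\mathbf z'$ that lie outside these cells. Then for every $k$ the iterates (1.1) satisfy*
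$$\mathcal R(h_k)-\mathcal R(h^*)\le\Big\{[\mathcal R(h_k)-\mathcal R(h^*)]-[\mathcal R_{\mathbf z'}(h_k)-\mathcal R_{\mathbf z'}(h^*)]\Big\}+\Big\{\nu+e^{-k/S}\Big\}.\tag{2.7}$$

*Proof.* Each $A_i$ is connected and misses $Z(P)$, so $h^*$ takes a constant value $b_i$ on it. Put
$$\Delta_k:=\mathcal R_{\mathbf z'}(h_k)-\mathcal R_{\mathbf z'}(h^*)-\nu.$$
Because the cells are disjoint, the sum
$$\sum_{i=1}^S\big[\mathcal R_{\mathbf z'}(h_k)-\mathcal R_{\mathbf z'}(h_k^{A_i,b_i})\big]$$
equals the decrease in training error when $h_k$ is replaced by $h^*$ on all the cells at once. This decrease is at least $\Delta_k$. Some term of the sum is therefore at least $\Delta_k/S$, and (1.1) gives
$$\Delta_{k+1}\le(1-1/S)\Delta_k.$$
Since $\Delta_0\le1$, we obtain $\Delta_k\le e^{-k/S}$. This is (2.7). ∎

## 3. ERROR ANALYSIS

The first term on the right of (2.7) is the sample error. The second accounts for the fact that $h^*$ is not available to the algorithm, and we call it the hypothesis error. The choice (1.2) adds a validation error.

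Fix $\kappa>0$, and run the algorithm with the constant $c=c(n,\kappa/3)$ of Theorem 2.1. Assume that $\rho_X$ has a density bounded by $\mathcal D_{\rho_X}$, which is necessarily at least one. For $d\ge1$ and $t\ge1$ put
$$\omega:=\frac{d^n(\mathcal D_{\rho_X}m)^\kappa+t}{m}.\tag{3.1}$$

In this section we suppose that $\omega\le1$, so that $d\le m$. Fix $h^*\in\mathcal S_d$. Apply Theorem 2.1 with exponent $\kappa/3$ and $\delta=1/(\mathcal D_{\rho_X}m)$, and take
$$k:=\lceil S\log m\rceil.$$
The cells and the index $k$ do not depend on the sample, and
$$k\log m\le Cd^n(d\,\mathcal D_{\rho_X}m)^{\kappa/3}\log^2m\le Cd^n(\mathcal D_{\rho_X}m)^\kappa.\tag{3.2}$$

### 3.1. Estimating the hypothesis error

**Proposition 3.1.** *With confidence $1-e^{-t}$, we have $\nu+e^{-k/S}\le10t/m$.*

*Proof.* The complement of the cells has $\rho_X$-measure at most $1/m$. The number $T$ of inputs of $\mathbf z'$ in it therefore satisfies
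$$\mathrm Ee^T\le\Big(1+\frac{e-1}m\Big)^m\le e^2.$$
So $T\le t+2$ with confidence $1-e^{-t}$. It remains to note that $\nu\le3T/m$ and $e^{-k/S}\le1/m$. ∎

### 3.2. Estimating the sample error

We use the relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1] in the following form. Suppose that a family of events has at most $e^H$ traces on any $2m$ points. Let $\rho_{\mathbf w}$ be the empirical measure of an independent sample $\mathbf w$ of size between $m/3$ and $m$. Then, with confidence $1-e^{-t}$, every event $E$ of the family satisfies
$$|\rho(E)-\rho_{\mathbf w}(E)|\le C\left(\sqrt{\rho(E)\frac{H+t}m}+\frac{H+t}m\right).\tag{3.3}$$

**Lemma 3.1.** *Let $g$ be a fixed classifier. Let $\mathcal H$ be a fixed class of classifiers that induces at most $e^H$ labellings of any $2m$ points, where $H+t\le Cm\omega$. For $\mathbf w=\mathbf z'$ or $\mathbf w=\mathbf z''$, with confidence $1-e^{-t}$, all $h\in\mathcal H$ satisfy*
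$$[\mathcal R(h)-\mathcal R(g)]-[\mathcal R_{\mathbf w}(h)-\mathcal R_{\mathbf w}(g)]\le C\left(\sqrt{\rho_X(h\ne g)\,\omega}+\omega\right).$$

*Proof.* Both differences of errors are differences of the measures of the events $\{h(x)\ne y,\ g(x)=y\}$ and $\{h(x)=y,\ g(x)\ne y\}$. Each of these has probability at most $\rho_X(h\ne g)$. As $h$ varies, they have at most $2e^H$ traces on any $2m$ points. Now apply (3.3). ∎

**Proposition 3.2.** *With confidence $1-2e^{-t}$,*
$$\mathcal R(h_k)-\mathcal R(h^*)\le C\left(\sqrt{\rho_X(h_k\ne h^*)\,\omega}+\omega\right).$$

*Proof.* Let $\mathcal H$ consist of the classifiers obtained from $h_0$ by at most $k$ operations $h\mapsto h^{A,b}$. The family $\mathcal A_c$ has at most $m^C$ traces on $2m$ points, so we may take $H=Ck\log m$. By (3.2), Lemma 3.1 applies with $g=h^*$ and bounds the sample error in (2.7). Proposition 3.1 bounds the other term by $10\omega$. ∎

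### 3.3. Estimating the validation error

**Proposition 3.3.** *With confidence $1-e^{-t}$,*
$$\mathcal R(h_{\mathbf z})-\mathcal R(h_k)\le C\left(\sqrt{\rho_X(h_{\mathbf z}\ne h_k)\,\omega}+\omega\right).$$

*Proof.* Condition on $\mathbf z'$. The class $\{h_0,\dots,h_m\}$ is then fixed, and it contains $h_k$ even if $k>m$. Apply Lemma 3.1 to this class with $g=h_k$, $\mathbf w=\mathbf z''$ and $H=\log(m+1)$. By (1.2), $\mathcal R_{\mathbf z''}(h_{\mathbf z})\le\mathcal R_{\mathbf z''}(h_k)$, and the bound follows. ∎

## 4. LEARNING RATE

We say that $\rho$ has variance power $\alpha\in[0,1]$ if, for some $c_\alpha>0$ and every classifier $h$,
$$\rho_X(h\ne f_c)\le c_\alpha[\mathcal R(h)-\mathcal R(f_c)]^\alpha.\tag{4.1}$$
With the convention $0^0=1$, this always holds for $\alpha=0$ and $c_0=1$. The Tsybakov condition $\rho_X(|f_\rho|\le u)=O(u^q)$ implies it with $\alpha=q/(q+1)$; see [5, Section 5.2].

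**Theorem 4.1.** *For every $n\ge1$ and $\kappa>0$ there is $c$ such that the scheme (1.1)–(1.2), which takes polynomially many operations in $m$, has the following property. Let $\mathcal D_{\rho_X}<\infty$ and let (4.1) hold. For any $d\ge1$ and $t\ge1$, define $\omega$ by (3.1). Then with confidence $1-3e^{-t}$,*
$$\mathcal R(h_{\mathbf z})\le\mathcal R_d+C\left(\sqrt{[\mathcal R_d-\mathcal R(f_c)]^\alpha\,\omega}+\omega^{1/(2-\alpha)}\right),\tag{4.2}$$
*and consequently*
$$\mathcal R(h_{\mathbf z})-\mathcal R(f_c)\le2[\mathcal R_d-\mathcal R(f_c)]+C\omega^{1/(2-\alpha)}.\tag{4.3}$$
*Here $C$ depends only on $n$, $\kappa$ and $c_\alpha$. In particular, (1.3) holds with no condition on the labels.*

*Proof.* The bounds are trivial if $\omega>1$, so assume that $\omega\le1$. Write
$$\mathcal E(h):=\mathcal R(h)-\mathcal R(f_c),\qquad\Gamma(a):=\sqrt{a^\alpha\omega}+\omega^{1/(2-\alpha)}.$$
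Since $\sqrt{a^\alpha\omega}\le\max\{a,\omega^{1/(2-\alpha)}\}$, for every $C$ there is $C'$ with
$$\Gamma\big(a+C\Gamma(a)\big)\le C'\Gamma(a)\qquad\text{for all }a\ge0.\tag{4.4}$$

We claim that the two conditions
$$\mathcal E(g)\le a,\qquad\mathcal R(h)-\mathcal R(g)\le C\left(\sqrt{\rho_X(h\ne g)\,\omega}+\omega\right)$$
imply $\mathcal E(h)\le a+C\Gamma(a)$. Let $u=\mathcal E(h)-a$, which we may assume positive. By (4.1), $\rho_X(h\ne g)\le2c_\alpha(a^\alpha+u^\alpha)$. Hence
$$u\le C\left(\sqrt{a^\alpha\omega}+\omega+\sqrt{u^\alpha\omega}\right).$$
If the last of the three terms is the largest, then $u\le C\omega^{1/(2-\alpha)}$. Otherwise $u\le C\Gamma(a)$ directly. This proves the claim.

Now let $a=\mathcal R_d-\mathcal R(f_c)$, and choose $h^*\in\mathcal S_d$ with $\mathcal E(h^*)\le a+\Gamma(a)$. Propositions 3.2 and 3.3 hold together with confidence $1-3e^{-t}$. Apply the claim first to $(h,g)=(h_k,h^*)$ and then to $(h,g)=(h_{\mathbf z},h_k)$, using (4.4) each time. This gives $\mathcal E(h_{\mathbf z})\le a+C\Gamma(a)$, which is (4.2). Young's inequality then gives (4.3). ∎

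The algorithm uses none of $d$, $\alpha$, $\mathcal D_{\rho_X}$ and $t$, so the degree may be chosen to optimize the bound. As an illustration we recover, up to $m^\kappa$, the rate of Audibert and Tsybakov [2] for densities that are only bounded above.

**Corollary 4.1.** *Suppose that $\mathcal D_{\rho_X}<\infty$, that $f_\rho$ is in the Hölder class of order $s>0$, and that $\rho_X(|f_\rho|\le u)=O(u^q)$ for some $q\ge0$. Then for $t\ge1$, with confidence $1-3e^{-t}$,*
$$\mathcal R(h_{\mathbf z})-\mathcal R(f_c)\le C_\rho\,t\,m^{\kappa-\frac{s(q+1)}{s(q+2)+n}},$$
*where $C_\rho$ is independent of $m$ and $t$.*

*Proof.* Jackson's theorem gives $f\in\Pi_d$ with $\|f-f_\rho\|=O(d^{-s})$. The signs of $f$ and $f_\rho$ differ only where $|f_\rho|=O(d^{-s})$. Thus $\mathcal R_d-\mathcal R(f_c)=O(d^{-s(q+1)})$. Use (4.3) with $\alpha=q/(q+1)$ and $d=\lceil m^{1/(s(q+2)+n)}\rceil$. ∎

The distortion enters Theorem 4.1 only through its $\kappa$th power. This lets us drop every assumption on $\rho$, provided the competitor is charged for the points very near its decision surface.

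**Corollary 4.2.** *Fix $b>0$ and $\kappa>0$. There is a polynomial time algorithm, producing a randomized classifier $\tilde h_{\mathbf z}$, with the following property. For every $\rho$, every $h^*\in\mathcal S_d$ with polynomial $P$, and every $t\ge1$, with confidence $1-3e^{-t}$,*
$$\mathcal R(\tilde h_{\mathbf z})\le\mathcal R(h^*)+\rho_X\{x:\operatorname{dist}_\infty(x,Z(P))\le m^{-b}\}+C_b\sqrt{\frac{d^nm^\kappa+t}m}.$$
*Here $C_b$ depends only on $n$, $\kappa$ and $b$.*

*Proof.* Let $\tau=m^{-b}$. Replace each training or test input $x$ by $(1-\tau)x+\tau\xi$, with an independent $\xi$ uniform on $X$. The new marginal has density at most $m^{nb}$. The replacement can change the value of $h^*$ only if $x$ is within distance $\tau$ of $Z(P)$. Apply (1.3) to the new distribution, with $\kappa/(1+nb)$ in place of $\kappa$. ∎

Finally, the standard hypercube argument shows that the powers of $d$ and $m$ in Theorem 4.1 are optimal up to the factor $m^\kappa$. This is so even when the Bayes rule is the sign of a single polynomial and computation is unrestricted.

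**Proposition 4.1.** *There are $d_0,c_1>0$, depending only on $n$, such that the following holds for $d\ge d_0$, $m\ge d^n$ and $\alpha\in[0,1]$. For every learning rule $\hat h$ there is a distribution $\rho$ with $\mathcal D_{\rho_X}\le6^n$, satisfying (4.1) with $c_\alpha=2$, such that $f_c=\operatorname{sgn}(f)$ holds $\rho_X$-almost everywhere for some $f\in\Pi_d$, and*
$$\mathrm E\,\mathcal R(\hat h)-\mathcal R(f_c)\ge c_1(d^n/m)^{1/(2-\alpha)}.$$

*Proof.* Let $q=\lfloor d/d_0\rfloor$, $L=q^n$ and $u=(L/m)^{1/(2-\alpha)}\le1$. Place $L$ cubes of side $1/(6q)$ in $[0,1/3]^n$, at mutual distances at least $1/(6q)$. Spread mass $u^\alpha$ uniformly over these cubes, and the remaining mass uniformly over $[2/3,1]^n$. For $\sigma\in\{-1,1\}^L$, let $f_\rho=\sigma_iu^{1-\alpha}$ on the $i$th small cube and $f_\rho=1$ on $[2/3,1]^n$.

On the support of $\rho_X$, the Bayes rule agrees with a $12q$-Lipschitz function on $X$. If $d_0$ is large, Jackson's theorem gives $f\in\Pi_d$ with the same signs there.

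Suppose that $h$ differs from $f_c$ on mass $p_1\le u^\alpha$ inside the small cubes and on mass $p_2$ outside them. Its excess error is $u^{1-\alpha}p_1+p_2$. Since $p_1\le(u^{1-\alpha}p_1)^\alpha$ and $p_2\le p_2^\alpha$, condition (4.1) holds with $c_\alpha=2$.

Two of these distributions that differ in one $\sigma_i$ have Hellinger affinity at least $1-u^{2-\alpha}/L=1-1/m$. Their $m$-fold products have affinity at least $1/4$. Any test between the products therefore has average error probability at least $\frac14(\frac14)^2=\frac1{64}$. Averaging over $\sigma$ and integrating over the small cubes gives an expected excess error of at least $u/64$. Since $q\ge d/(2d_0)$, the proposition follows. ∎

**Remark 4.1.** The exponent in the running time depends on $n$ and $\kappa$ and is large, so the scheme is not proposed for practical use. Its output is a decision list rather than the sign of a polynomial. We do not know whether, in polynomial time, the factor $m^\kappa$ can be replaced by a power of $\log m$, or whether the middle term of Corollary 4.2 can be removed.

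## REFERENCES

1. N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.*, **18** (2009), 3–15.
2. J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, *Ann. Statist.*, **35** (2007), 608–633.
3. S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, *Proc. ICML*, 2012.
4. G. Binyamini and D. Novikov, Complex cellular structures, *Ann. of Math.*, **190** (2019), 145–248.
5. S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.*, **9** (2005), 323–375.
6. Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.*, **7** (1973), 345–356.
7. N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri and H. Tamaki, Noise-tolerant distribution-free learning of general geometric concepts, *J. ACM*, **45** (1998), 863–890.
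8. B. Chazelle, H. Edelsbrunner, L. J. Guibas and M. Sharir, A singly exponential stratification scheme for real semi-algebraic varieties and its applications, *Theoret. Comput. Sci.*, **84** (1991), 77–105.
9. A. Daniely, Complexity theoretic limitations on learning halfspaces, *Proc. STOC*, 2016.
10. I. Diakonikolas, D. M. Kane and C. Tzamos, Forster decomposition and learning halfspaces with noise, *Proc. NeurIPS*, 2021.
11. I. Diakonikolas, P. Raghavendra, R. A. Servedio and L.-Y. Tan, Average sensitivity and noise sensitivity of polynomial threshold functions, *SIAM J. Comput.*, **43** (2014), 231–253.
12. S. K. Donaldson, Some numerical results in complex differential geometry, *Pure Appl. Math. Q.*, **5** (2009), 571–618.
13. J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.*, **65** (2002), 612–625.
14. L. Guth and N. H. Katz, On the Erdős distinct distances problem in the plane, *Ann. of Math.*, **181** (2015), 155–190.
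15. A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio, Agnostically learning halfspaces, *SIAM J. Comput.*, **37** (2008), 1777–1805.
16. V. Koltun, Almost tight upper bounds for vertical decompositions in four dimensions, *J. ACM*, **51** (2004), 699–730.
17. P. Massart and É. Nédélec, Risk bounds for statistical learning, *Ann. Statist.*, **34** (2006), 2326–2366.
18. C. Scott and R. D. Nowak, Minimax-optimal classification with dyadic decision trees, *IEEE Trans. Inform. Theory*, **52** (2006), 1335–1353.
19. H. Z. Tong, D. R. Chen and F. H. Yang, Classification with polynomial kernels and $l^1$-coefficient regularization, *Taiwanese J. Math.*, **18** (2014), 1633–1651.
20. C. Tosh and D. Hsu, Simple and near-optimal algorithms for hidden stratification and multi-group learning, *Proc. ICML*, 2022.
21. D. E. Tyler, A distribution-free M-estimator of multivariate scatter, *Ann. Statist.*, **15** (1987), 234–251.
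22. J. Zeng, M. Wu, S. B. Lin and D. X. Zhou, Fast polynomial kernel classification for massive data, arXiv:1911.10558.
23. D. X. Zhou and K. Jetter, Approximation with polynomial kernels and SVM classifiers, *Adv. Comput. Math.*, **25** (2006), 323–344.
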